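# Fast multitask Gaussian processes on grids: a dichotomy for transform-and-eliminate methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask Gaussian processes (MTGPs) model several related simulators jointly. Sorokin, Robbe, Liu, Mak and Hickernell fit them exactly on shifted lattices and digital sequences by changing basis and eliminating a sparse matrix. They propose an extension to grids with product kernels. We determine the nesting patterns of grids to which this approach extends.

Fix the number of tasks and the dimension $d\ge2$, and let the grids have comparable numbers of nodes per side and $N$ points in total. Suppose each grid is incomparable under inclusion with at most one other, and each noisy task's grid lies in all the others. Then an exact likelihood evaluation takes $O(N^{1+1/d})$ work and $O(N)$ storage. For every other nesting pattern, the squared exponential kernel, and almost all nodes, sparse Cholesky factorization needs $\Omega(N^3)$ work and $\Omega(N^2)$ storage. This holds after any change of basis that is independent of the task covariance and noise variances. Up to logarithms, the same bounds hold for three random shifts of a random grid, and for three regular grids with random spacings and offsets. For algorithms outside this class that handle arbitrary product kernels, we give a reduction from Max-SAT.

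## 1. Introduction

An MTGP [3] predicts $T$ related functions, called tasks, from $N$ samples in total. Evaluating its likelihood requires a linear solve and a determinant with an $N\times N$ Gram matrix, at a standard cost of $O(N^3)$ work and $O(N^2)$ storage. Structured designs can reduce this cost. However, with a separable covariance and no noise, tasks help one another only if their designs differ.

Sorokin et al. [20] obtain speed with differing designs by giving each task its own shift of a common lattice or digital sequence. Fourier or Walsh–Hadamard transforms make the Gram matrix sparse, and block elimination finishes the computation. The work is $O(N\log N+N^2/n_{\min})$, where $n_{\min}$ is the smallest sample size. They leave the multitask extension of grids and product kernels as future work. Fast methods are known for a common grid [8, 18], a single sparse grid [17], and certain incomplete grids [10]. Sums of three Kronecker products are a recognized difficulty for direct solvers [19], but we know of no lower bound for multitask grid designs.

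In this work, we show that the approach extends to two noise-free grids and to nested stacks of such pairs. For every other nesting pattern, with generic nodes, it saves at most a constant factor over dense factorization. The lower bounds use no complexity hypothesis. They allow the change of basis to mix tasks and to depend on the design and input kernel, and they charge nothing for it. Table 1 summarizes the results.

| design | work | storage | result |
|---|---|---|---|
| Condition 3.1, e.g., two noise-free grids | $O(N^{1+1/d})$ | $O(N)$ | Theorem 3.2 |
| other nesting patterns, e.g., three disjoint grids or two noisy grids | $\Omega(N^3)$ | $\Omega(N^2)$ | Theorem 4.4 |
| three shifted grids or three regular grids | $\Omega(N^3/\log^3N)$ | $\Omega(N^2/\log^2N)$ | Theorem 4.5 |

*Table 1. Costs for fixed $T$ and $d\ge2$, with comparable numbers of nodes per side. The lower bounds concern the methods of Section 2.2, the squared exponential kernel, and almost all designs of the stated form.*

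The closest earlier results are in representation theory. The partial orders in Condition 3.1 are the semichains, for which systems of subspaces can be classified up to unitary equivalence [2]. Elek [7] and Eckert [6] showed that wild Kronecker quivers have representations far from any direct sum of small ones. Eckert used the dimension expanders of Lubotzky and Zelmanov [16]. Those results choose their matrices freely, whereas our blocks must be Kronecker products of squared exponential kernel matrices. Our main step is to continue these matrices to complex parameter values, where they encode an expander, and to transfer the resulting rank bound back to almost all real designs.

## 2. Background & Preliminaries

Throughout, $d$ and $T$ are fixed, and implied constants depend only on them.

### 2.1. Multitask Gaussian Processes on Grids

Let $Q(x,x')=\prod_{j=1}^dQ_j(x_j,x_j')$, where each $Q_j$ is strictly positive definite. The squared exponential (SE) kernel has $Q_j(x,x')=\exp(-(x-x')^2/(2\eta_j^2))$, with any fixed lengthscales $\eta_j>0$. The task functions $f_t$ have covariance $\operatorname{Cov}[f_t(x),f_s(x')]=R_{ts}Q(x,x')$.

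Task $t$ is observed on a grid $X_t=X_{t1}\times\dots\times X_{td}$. We call the elements of $X_{tj}\subset\mathbb R$ *nodes*. The Gram matrix has order $N=\sum_t|X_t|$ and blocks

$$\widetilde K_{ts}(\theta)=R_{ts}Q_{ts}+\mathbf 1_{t=s}\,\xi_tI,\qquad Q_{ts}=\bigotimes_{j=1}^dQ_j(X_{tj},X_{sj}).$$

Here $\theta=(R,\xi)$, and $R$ ranges over the real positive definite matrices. Some tasks are designated *noisy*. Their variances $\xi_t$ range over $(0,\infty)$, and the other tasks have $\xi_t=0$.

Thus $\widetilde K$ is linear in $\theta$, which ranges over an open subset of $\mathbb R^\nu$ with $\nu\le T(T+3)/2$. We write $\mathcal K$ for the complex span of the matrices $\widetilde K(\theta)$.

### 2.2. Transform-and-Eliminate Methods

A *transform-and-eliminate method* chooses an invertible $V\in\mathbb C^{N\times N}$ and an elimination order, both independent of $\theta$. It then applies sparse Cholesky factorization to $V^\dagger\widetilde K(\theta)V$. Costs are counted structurally: the method stores and updates each entry that is nonzero for some $\theta$, and all resulting fill. The transforms and elimination in [20] have this form, as does the usual eigendecomposition method on one grid. Some restriction on $V$ is necessary, since a free transform depending on $\theta$ could diagonalize $\widetilde K$.

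**Definition 2.1 (Width).** A *cluster tree* is a rooted binary tree with leaves $1,\dots,N$. A *cluster* is the set of leaves below a vertex. The *width* $w$ is the least integer for which there are invertible $U,V\in\mathbb C^{N\times N}$ and a cluster tree with

$$\operatorname{rank}\big(U\widetilde K(\theta)V\big)_{S^c,S}\le w\quad\text{for every cluster $S$ and every }\theta.$$

A lower bound on $w$ also bounds the ranks in exact hierarchically semiseparable representations after a fixed transform. The link to elimination is the classical separator argument [14].

**Lemma 2.2.** *Every transform-and-eliminate method uses $\Omega(w^3)$ work and $\Omega(w^2)$ storage.*

*Proof.* Let $F_v$ be the set of structurally nonzero rows in column $v$ of the Cholesky factor, and let $f=\max_v|F_v|$. We use three standard facts about the elimination forest [15]:

- Each $F_v$ is a clique in the filled graph.
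- Each edge joins a vertex to an ancestor.
- Each edge leaving the subtree of $v$ ends in $F_v$.

By the first fact, the factor has distinct columns with at least $f,f-1,\dots,1$ entries. This costs $\Omega(f^3)$ work and $\Omega(f^2)$ storage.

Form a cluster tree by merging the child subtrees of each $v$ one at a time and then adding $v$. Finally, merge the components. Every cluster with more than one element has all its outside neighbors in some $F_v$. Hence $w\le f$. ∎

### 2.3. Quantum Expanders

A finite family $\mathcal G$ of unitary matrices is a *$\lambda$-expander* if

$$\Big\|\frac1{|\mathcal G|}\sum_{g\in\mathcal G}gAg^\dagger\Big\|_F\le\lambda\|A\|_F\quad\text{whenever }\operatorname{tr}A=0.$$

**Theorem 2.3 (Gross and Eisert [9]).** *There is an absolute constant $\lambda_0<1$ such that, for every odd $p$, some eight $p\times p$ unitary matrices $g_1,\dots,g_8$ form a $\lambda_0$-expander.*

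The averaging map fixes $I$ and preserves its orthogonal complement, the traceless matrices. Taking its $d$-th tensor power shows that the $8^d$ matrices $g_{i_1}\otimes\dots\otimes g_{i_d}$ also form a $\lambda_0$-expander.

## 3. Fast Multitask Gaussian Processes on Grids

Two grids are *incomparable* if neither contains the other.

**Condition 3.1 (Fast grid MTGP).** Among the distinct grids, each is incomparable with at most one other. The grid of every noisy task is contained in every grid.

The following algorithm combines three classical tools: Kronecker eigendecompositions [18], principal angles [1], and recursion over nested designs [11]. As usual, an eigenvalue or singular value decomposition of order $m$ is charged $O(m^3)$ work.

**Theorem 3.2 (Fast grid computations).** *Suppose Condition 3.1 holds, and let $m=\max_{t,j}|X_{tj}|$. For any $y\in\mathbb R^N$, both $\widetilde K^{-1}y$ and $\log|\widetilde K|$ can be computed with $O(Nm+m^3)$ work and $O(N+m^2)$ storage. Moreover, $w\le2T$.*

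*Proof.* Group each grid with its incomparable partner, if it has one, and call the groups *levels*. A grid comparable with two incomparable grids contains both or lies in both. The levels are therefore linearly ordered by inclusion. If there is noise, it occurs only in the bottom level, which is then a single grid.

Suppose there are several levels. Let $A$ be the set of tasks in the top level, let $B$ be the other tasks, and put $\beta=R_{BA}R_{AA}^{-1}$. For $s\in B$, replace $y_s$ by

$$y_s-\sum_{t\in A}\beta_{st}\,y_t|_{X_s}.$$

This transformation has determinant one and costs $O(N)$. The new vector observes $f_s-\sum_t\beta_{st}f_t$, with unchanged noise. These residual processes are independent of the tasks in $A$ and have task covariance $R_{BB}-\beta R_{AB}$. Repeating the step separates all levels.

A level with one grid $X$ has Gram matrix $R\otimes Q(X,X)+\operatorname{diag}(\xi)\otimes I$, with its current $R$. The Kronecker eigendecomposition of $Q(X,X)$ reduces this to blocks of order at most $T$.

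For a level with two grids $X,X'$, let $L_j,L_j'$ be the Cholesky factors of their one-dimensional Gram matrices. Compute full singular value decompositions

$$L_j^{-1}Q_j(X_j,X_j')L_j'^{-\top}=U_j\Sigma_jU_j'^{\top}.$$

Transform tasks on $X$ by $\bigotimes_jL_j^{-\top}U_j$, and tasks on $X'$ by $\bigotimes_jL_j'^{-\top}U_j'$. Each block becomes a multiple of $I$, of $\bigotimes_j\Sigma_j$, or of its transpose. Only equal multi-indices are coupled, so we again obtain blocks of order at most $T$. Applying each Kronecker transform costs $O(Nm)$, which proves the cost bounds.

For the width, let $\mathcal H_t=\operatorname{span}\{Q(\cdot,x):x\in X_t\}$ in the Hilbert space of $Q$. Consider a level with spaces $\mathcal H,\mathcal H'$, possibly equal. The sum $\mathcal F$ of the lower spaces lies in $\mathcal H\cap\mathcal H'$. On $(\mathcal H+\mathcal H')\ominus\mathcal F$, the projections onto lower spaces vanish and those onto higher spaces are the identity. Principal angles split this space into orthogonal lines and planes invariant under the two remaining projections. In a noisy bottom level, choose the lines given by orthogonal eigenvectors of $Q(X,X)$.

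Choose a basis of each $\mathcal H_t$ adapted to these lines and planes. The coefficient vectors define a transform independent of $\theta$. It makes $\widetilde K$ block diagonal with blocks of order at most $2T$. ∎

## 4. Lower Bounds

### 4.1. Flags and Complex Specialization

We first show that small width produces a chain of nearly invariant subspaces. Whether such a chain exists is an algebraic question, so one complex instance without a chain settles the question for almost all real designs.

Write $\mathcal KW=\sum_{K\in\mathcal K}KW$. An *$(\ell,\delta)$-flag* for $\mathcal K$ is a chain $0=W_0\subseteq\dots\subseteq W_J=\mathbb C^N$ such that

$$\dim W_i-\dim W_{i-1}\le\ell\qquad\text{and}\qquad\dim\mathcal KW_i\le\dim W_i+\delta.$$

**Lemma 4.1.** *For $1\le\ell\le N$, there is an $(\ell,\delta)$-flag with $\delta=\nu w(1+\log_2(N/\ell))$.*

*Proof.* Take $U,V$ and a tree attaining $w$. Since $\nu$ matrices $\widetilde K(\theta)$ span $\mathcal K$, each cluster satisfies

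$$\mathcal KV\mathbb C^S\subseteq U^{-1}\mathbb C^S+E_S$$

for some subspace $E_S$ of dimension at most $\nu w$.

Draw the larger child of each vertex on the left. List the maximal clusters of size at most $\ell$ from left to right as $S_1,\dots,S_J$, and put $W_i=V\mathbb C^{S_1\cup\dots\cup S_i}$.

The set $S_1\cup\dots\cup S_{i-1}$ is a disjoint union of clusters, one for each right turn on the path from the root to $S_i$. Each right turn starts at a cluster larger than $\ell$ and at least halves the size. There are thus at most $1+\log_2(N/\ell)$ such turns. Summing the corresponding spaces $E_S$ proves the claim. ∎

**Lemma 4.2 (Specialization).** *Let $K_1(z),\dots,K_\nu(z)$ be matrices polynomial in $z\in\mathbb C^k$, and let $\phi_1,\dots,\phi_k$ be linearly independent real quadratic forms. Suppose the span of the $K_i(z^*)$ has no $(\ell,\delta)$-flag for some $z^*$. Then it has none at $z=(e^{\phi_1(x)},\dots,e^{\phi_k(x)})$, for almost every real $x$.*

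*Proof.* We may assume that flags increase strictly, so there are finitely many possible dimension sequences. For each sequence, the rank conditions define a Zariski closed subset of the product of $\mathbb C^k$ with a flag variety. That variety is projective, so the image in $\mathbb C^k$ is closed. Hence some polynomial $P$ vanishes wherever a flag exists and has $P(z^*)\ne0$.

Now $P(e^{\phi(x)})=\sum_\alpha c_\alpha e^{\alpha\cdot\phi(x)}$, and the forms $\alpha\cdot\phi$ are distinct. Choose $x_0$ where their values are distinct. Along $x=sx_0$ with $s\to\infty$, one term dominates. This analytic function is therefore not identically zero, and its zero set has measure zero. ∎

We now allow complex blocks $Q_{ts}=Q_{st}^\top$, with every $Q_{tt}$ invertible. Blocks are regarded as $N\times N$ matrices by padding with zeros. Given an $(\ell,\delta)$-flag, define the *defect*

$$\operatorname{def}(M)=\max_i\big[\dim(W_i+MW_i)-\dim W_i\big].$$

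Scalar matrices have defect zero, and $\operatorname{def}(M^{-1})=\operatorname{def}(M)$. Both $M+M'$ and $MM'$ have defect at most $\operatorname{def}(M)+\operatorname{def}(M')$. For products, this follows because $MW\subseteq W+E$ and $M'W\subseteq W+E'$ imply $MM'W\subseteq W+E+ME'$.

The matrix $D=\operatorname{diag}(Q_{tt})$ belongs to $\mathcal K$. Hence $D^{-1}\mathcal KW_i$ contains $W_i$, and each element of $D^{-1}\mathcal K$ has defect at most $\delta$. The following matrices therefore have defect $O(\delta)$:

$$\Pi_t\ \text{(projection onto task $t$)},\qquad M_{ts}:=Q_{tt}^{-1}Q_{ts},\qquad Q_{tt}^{-1}\ \text{for noisy }t.\tag{4.1}$$

Inverting a matrix $M$ within the block of task $t$ adds at most $2\delta$ to its defect, because that inverse is $\Pi_t(M+I-\Pi_t)^{-1}$.

The next lemma adapts the argument of Lubotzky and Zelmanov [16]; see also [12].

**Lemma 4.3.** *Let $P$ be an orthogonal projection of rank $n$. Suppose matrices $g=PgP$ form a $\lambda$-expander on its range. For any flag with $\ell\le n/3$, one of them has $\operatorname{def}(g)\ge\frac29(1-\lambda)n$.*

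*Proof.* The dimensions of $PW_i$ rise from $0$ to $n$ in steps of at most $n/3$. Choose $W=PW_i$ of dimension $k\in[n/3,2n/3]$, with orthogonal projection $\Pi$. Applying $P$ to $W_i+gW_i$ shows that $\dim(W+gW)\le k+\operatorname{def}(g)$. Thus

$$\operatorname{tr}(\Pi g\Pi g^\dagger)\ge\dim(W\cap gW)\ge k-\operatorname{def}(g).$$

On the range of $P$, write $\Pi$ as $(k/n)I$ plus a traceless matrix. The expander inequality bounds the average of the left side by $k^2/n+\lambda(k-k^2/n)$. Some defect is therefore at least $(1-\lambda)k(1-k/n)$. ∎

### 4.2. All Other Nesting Patterns

A *nesting pattern* is a partial order $\preceq$ on the tasks, together with a choice of noisy tasks. To realize it, give each task $t$ a set $Y_{tj}$ of new nodes in coordinate $j$, and put

$$X_{tj}=\bigcup_{s\preceq t}Y_{sj}.\tag{4.2}$$

Then $X_s\subseteq X_t$ exactly when $s\preceq t$, so Condition 3.1 depends only on the pattern.

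**Theorem 4.4 (Dichotomy).** *Let $d\ge1$, let $Q$ be the SE kernel, and fix a nesting pattern that violates Condition 3.1. Fix sizes $|Y_{tj}|\ge m\ge48$. For almost all nodes in (4.2),*

$$w\ge\frac{c\,m^d}{\log(2N/m^d)},$$

*where $c>0$ depends only on $d$ and $T$. In particular, if all $|Y_{tj}|=O(m)$, then $w=\Theta(N)$. Every transform-and-eliminate method then needs $\Omega(N^3)$ work and $\Omega(N^2)$ storage.*

*Proof.* The forms $(x_a-x_b)^2$, $a<b$, are linearly independent, since each has its own cross term. In applying Lemma 4.2, we may therefore replace the kernel matrix on the nodes of each coordinate by any complex symmetric matrix with unit diagonal.

Let $p$ be the largest odd integer at most $m/16$, so $p\ge\max\{3,m/32\}$. We construct a specialization in which every $(p^d/3,\delta)$-flag has $\delta=\Omega(p^d)$. Lemmas 4.1 and 4.2 then give the theorem.

*Step 1: two matrices that encode the expander.* Choose positive numbers $\mu_{ji}$, for $j\le d$ and $i\le16$, with $\sum_i\mu_{ji}=16$ and no nontrivial multiplicative relation. Almost every choice works, because each nonzero integer combination of their logarithms is a nonconstant analytic function on this product of simplices.

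Let $H$ be the orthogonal Walsh–Hadamard matrix of order 16. Then

$$A_j=\big(H\operatorname{diag}(\mu_{j1},\dots,\mu_{j,16})H^\top\big)\otimes I_p$$

is positive definite, has unit diagonal, and has no eigenvalue equal to one.

Take $g_1,\dots,g_8$ from Theorem 2.3. Let $B^0$ be the complex symmetric $16\times16$ block matrix with

$$B^0_{i,9}=g_i,\qquad B^0_{10,i}=B^0_{9,10}=I_p\qquad(1\le i\le8).$$

Blocks not determined by these formulas and symmetry are zero. Put $B=(H\otimes I)B^0(H\otimes I)^\top$. Like every complex symmetric matrix, it has a factorization $B=CC^\top$ with $C$ square.

*Step 2: the specialization.* In coordinate $j$, we use sets $\mathsf a,\mathsf b,\mathsf c$ of $16p$ nodes each. The kernel matrix equals the identity except in the blocks specified below and their transposes. Condition 3.1 can fail in two ways.

(i) A task $u$ is incomparable with two tasks $v,v'$. Label them so that $v'\not\preceq v$. Take $\mathsf a\subseteq Y_{uj}$, $\mathsf b\subseteq Y_{vj}$ and $\mathsf c\subseteq Y_{v'j}$. Set block $(\mathsf a,\mathsf b)$ to $A_j^{1/2}$ and block $(\mathsf a,\mathsf c)$ to $\varepsilon C$. Then $Q_{uu}$, $Q_{vv}$ and $Q_{v'v'}$ are identity matrices. Define

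$$\widehat A=Q_{uv}Q_{vu}=M_{uv}M_{vu},\qquad\widehat B=Q_{uv'}Q_{v'u}=M_{uv'}M_{v'u}.$$

(ii) There are a noisy task $t$ and a task $s$ with $t\not\preceq s$. Put $(u,v)=(t,s)$ if they are incomparable, and $(u,v)=(s,t)$ if $s\prec t$. Take $\mathsf a\subseteq Y_{uj}$ and $\mathsf b\subseteq Y_{vj}$. Set block $(\mathsf a,\mathsf a)$ to $A_j$ and block $(\mathsf a,\mathsf b)$ to $\varepsilon C$. Define

$$\widehat A=Q_{uu},\qquad\widehat B=Q_{uv}Q_{vu}.$$

In both cases, every task's diagonal block is invertible at $\varepsilon=0$. In case (i), this uses $\det(I-A_j)\ne0$. Fix $\varepsilon>0$ small enough to preserve invertibility.

We claim that $\widehat A$ and $\widehat B$ have defect $O(\delta)$. In case (i), this follows from (4.1). In the incomparable case of (ii), task $u$ is noisy and $Q_{vv}=I$, so $\widehat B=\widehat AM_{uv}M_{vu}$. In the nested case, task $v$ is noisy and $M_{vu}$ is the zero-one inclusion matrix. The claim then follows from

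$$\widehat A^{-1}=M_{uv}Q_{vv}^{-1}M_{vu},\qquad\widehat B=\widehat AM_{uv}Q_{vv}M_{vu}.$$

In every case, multiplying the specified blocks gives

$$\widehat A=\bigotimes_j(A_j\oplus D_j),\qquad\widehat B=\bigotimes_j\widehat B_j.$$

Here $A_j$ acts on $\mathsf a$, and $D_j$ is a diagonal zero-one matrix. The $(\mathsf a,\mathsf a)$ block of $\widehat B_j$ is $\varepsilon^2B$, $\varepsilon^2B+A_j$, or $\varepsilon^2B+A_j^2$.

*Step 3: recovering the expander.* The real symmetric matrix $\widehat A$ has at most $18^d$ distinct eigenvalues. For $\mathbf i\in\{1,\dots,16\}^d$, multiplicative independence shows that the eigenspace of $\prod_j\mu_{ji_j}$ is exactly $\bigotimes_j(He_{i_j}\otimes\mathbb C^p)$. Its orthogonal projection $P_{\mathbf i}$ is a polynomial in $\widehat A$ of degree less than $18^d$. It therefore has defect $O(\delta)$.

The terms $A_j$ and $A_j^2$ do not connect different eigenspaces of $A_j$. Write $\mathbf 9$ and $\mathbf{10}$ for the constant multi-indices. For $\mathbf i\in\{1,\dots,8\}^d$, we obtain

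$$\varepsilon^{-6d}P_{\mathbf{10}}\widehat BP_{\mathbf i}\widehat BP_{\mathbf 9}\widehat BP_{\mathbf{10}}=g_{i_1}\otimes\dots\otimes g_{i_d}$$

on the range of $P_{\mathbf{10}}$. These matrices have defect $O(\delta)$ and form a $\lambda_0$-expander in dimension $p^d$. Lemma 4.3 gives $\delta=\Omega(p^d)$. ∎

### 4.3. Shifted Grids and Regular Grids

Theorem 4.4 lets all nodes vary independently. One might hope to do better by shifting one common design, as in [20], or by using equally spaced nodes. For generic parameters, either restriction saves at most logarithmic factors.

**Theorem 4.5.** *Let $d\ge1$, $T=3$, and let $Q$ be the SE kernel, with or without noise. Suppose either*

1. ***(SHIFTED)*** $X_{tj}=\{x_{aj}+\Delta_{tj}:0\le a<m\}$, *or*
2. ***(REGULAR)*** $X_{tj}=\{ah_{tj}+\Delta_{tj}:0\le a<m\}$.

*There are $c>0$ and $m_0$, depending only on $d$, such that $w\ge cN/\log N$ for all $m\ge m_0$ and almost all $(x,\Delta)$ or $(h,\Delta)$, respectively.*

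*Proof.* Rank bounds persist as $\xi\to0$, so we may assume there is no noise. Rescale the nodes so that $\eta_j=1$. Diagonal scaling preserves width, so we may replace the kernel by $\prod_je^{x_jx_j'}$.

By the prime number theorem with its classical error term, there is a prime $p\in[m-m/\log^2m,\,m]$ for large $m$. After specializing, we retain only grid points whose indices are all less than $p$. This deletes

$$r=3(m^d-p^d)=O(N/\log^2N)$$

rows and columns. Intersecting an $(\ell,\delta)$-flag with the retained coordinate subspace gives an $(\ell,\delta+r)$-flag for the smaller matrices. By Lemmas 4.1 and 4.2, it suffices to show that every $(p^d/3,\delta')$-flag for these smaller matrices has $\delta'=\Omega(p^d/\log p)$.

*Step 1: specialization to Fourier matrices.* Let $\omega=e^{2\pi\mathrm i/p}$. With indices in $\mathbb F_p$, define

$$\mathsf F=(\omega^{ab})_{a,b},\qquad\mathsf Xe_a=e_{a+1},\qquad\mathsf Ze_a=\omega^ae_a.$$

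Then $\mathsf F\mathsf X\mathsf F^{-1}=\mathsf Z$ and $\mathsf F\mathsf Z\mathsf F^{-1}=\mathsf X^{-1}$. We call $\mathsf X^u\mathsf Z^v$, up to a unit scalar, the *Weyl matrix* with label $(u,v)$. Labels add under multiplication. We work in coordinate $j$ and suppress that subscript on the parameters.

For SHIFTED grids, block $(t,s)$ is $e^{\Delta_t\Delta_s}E_sAE_t$, where $A=(e^{x_ax_b})$ and $E_t=\operatorname{diag}(e^{\Delta_tx_a})$. Up to symmetry, the exponents are distinct quadratic monomials. We may therefore set the scalar factors to one and specialize to

$$A=\mathsf F,\qquad E_1=I,\qquad E_2=\operatorname{diag}(\omega^{ja^2}),\qquad E_3=\mathsf Z.$$

With $F_t=\mathsf F^{-1}E_t\mathsf F$, the $j$-th factor of $M_{ts}$ is $E_t^{-1}F_t^{-1}F_sE_t$. Put

$$G=M_{12}M_{21},\qquad\mathsf W=G^{-1}M_{12}M_{23}M_{31}.$$

Their $j$-th factors are $F_2E_2^{-1}F_2^{-1}E_2$ and, up to a unit scalar, $E_2^{-1}\mathsf XE_2\mathsf X^{-1}$.

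Let $k=2j$. Conjugation by $E_2$ sends the label $(u,v)$ to $(u,v+ku)$, and conjugation by $F_2$ sends it to $(u-kv,v)$. Thus, in coordinate $j$, conjugation by $G$ acts by $\Gamma_j$ and $\mathsf W$ has label $y_j$, where

$$\Gamma_j=\begin{pmatrix}1+k^2+k^4&k^3\\-k^3&1-k^2\end{pmatrix},\qquad y_j=(0,-k).$$

For REGULAR grids, entry $(a,b)$ of block $(t,s)$ is

$$e^{\Delta_t\Delta_s}z_{ts}^az_{st}^bq_{ts}^{ab},\qquad z_{ts}=e^{h_t\Delta_s},\quad q_{ts}=q_{st}=e^{h_th_s}.$$

Again the exponents are distinct quadratic monomials. Set $q_{23}=\omega^{j+1}$, set the other $q_{ts}$ and $z_{21}$ to $\omega$, and set all remaining parameters to one. The $j$-th factors of $M_{12}$ and $M_{21}$ are then $\mathsf Z$ and $\mathsf X$. Those of $M_{13}$ and $M_{31}$ are $I$. Those of $M_{23}$ and $M_{32}$ send $e_a$ to $e_{(j+1)a}$. Taking $G=M_{13}M_{32}M_{23}M_{31}$ and $\mathsf W=M_{12}M_{21}$ gives

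$$\Gamma_j=\operatorname{diag}\big((j+1)^2,(j+1)^{-2}\big),\qquad y_j=(1,1).$$

In both cases, $G$, $G^{-1}$ and $\mathsf W$ act on task 1 and have defect $O(\delta')$. Each $\Gamma_j$ is the reduction modulo $p$ of a fixed rational matrix with determinant one and trace $\tau_j>2$. The $\tau_j$ are distinct. For large $p$, the characteristic polynomials are pairwise coprime, and $y_j$ is not an eigenvector of $\Gamma_j$. Hence, for $\Gamma=\bigoplus_j\Gamma_j$ and $y=(y_j)_j$, the vectors $y,\Gamma y,\dots,\Gamma^{2d-1}y$ span $\mathbb F_p^{2d}$.

*Step 2: an expander made of short products.* We use a mixing argument in the style of Chung, Diaconis and Graham [5]. Let $L=\lceil C\log p\rceil$, with $C$ sufficiently large in terms of $d$. Consider all products

$$g_\epsilon=\prod_{i=-L}^{L}G^i\mathsf W^{\epsilon_i}G^{-i},\qquad\epsilon_i\in\{0,1\}.$$

Adjacent powers of $G$ telescope, so $\operatorname{def}(g_\epsilon)=O(L\delta')$. Also, $g_\epsilon$ is a tensor product of Weyl matrices, with label $\sum_i\epsilon_i\Gamma^iy$.

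The tensor products with nonzero labels form an orthogonal basis of the traceless matrices. Each is an eigenvector of conjugation averaged over $\epsilon$. Its eigenvalue has modulus

$$\prod_{i=-L}^L\cos(\pi s_i/p),\qquad s_i\equiv\psi(\Gamma^iy)\pmod p,\quad|s_i|<p/2,\tag{4.3}$$

for some nonzero linear functional $\psi$. By the spanning property, $s_0,\dots,s_{2d-1}$ are not all zero.

Clear denominators in $\prod_j(x^2-\tau_jx+1)$ to obtain $\chi\in\mathbb Z[x]$. Let $\|\chi\|_1$ be the sum of the absolute values of its coefficients. The sequence $s_i$ satisfies the recurrence with characteristic polynomial $\chi$ modulo $p$.

Suppose $|s_i|<p/\|\chi\|_1$ for all $|i|\le L$. The recurrence then holds over $\mathbb Z$ on this range. Thus $s_i=\sum_\mu a_\mu\mu^i$, where the roots $\mu$ of $\chi$ are distinct, positive, and different from one. Inverting a fixed Vandermonde matrix gives

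$$\max_{0\le l<2d}|s_{i+l}|\asymp\max_\mu|a_\mu|\mu^i.$$

At $i=0$, the left side is at least one. It therefore exceeds $p$ at one end of the range when $C$ is large, a contradiction.

Consequently, (4.3) is at most $\cos(\pi/\|\chi\|_1)<1$. The $g_\epsilon$ form an expander with a constant independent of $p$. Lemma 4.3, with $P=\Pi_1$, gives $L\delta'=\Omega(p^d)$. ∎

### 4.4. Extensions to Arbitrary Algorithms

For algorithms outside Section 2.2, we prove a reduction rather than an unconditional lower bound. It uses general product kernels. Its cyclic covering of variables comes from Lincoln, Vassilevska Williams and Williams [13].

**Theorem 4.6.** *Fix integers $d,h\ge2$ and a real $\gamma\ge1$. Consider three noise-free grids with $m$ nodes per side and no shared nodes. The input consists of $R$ and the $d$ positive definite $3m\times3m$ kernel matrices, with rational entries of at most $b$ bits. Suppose a deterministic algorithm always computes $\log|\widetilde K|$ within $2^{-b}$ in time $N^\gamma(b\log N)^{O(1)}$. Then Max-$h$-SAT on $v$ variables can be solved in time $2^{\gamma(1-1/h)v}v^{O(1)}$.*

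For example, attaining the exponent $1+1/d$ of Theorem 3.2 for three grids in dimension three would solve Max-3-SAT in time $2^{8v/9}v^{O(1)}$. For comparison, the recent algorithm of [4] takes $O(2^{0.99v})$ time.

*Proof. Step 1: a trace that counts assignments.* Pad the variables to an array indexed by $\mathbb Z_k\times\{1,\dots,d\}$, where $k=\lceil v/d\rceil$. Any $h$ positions on the cycle $\mathbb Z_k$ lie in a window of $\kappa=k-\lceil k/h\rceil+1$ consecutive positions. Assign each clause to a window containing its variables.

Let $\Sigma$ be the zero-one matrix on $\{0,1\}^\kappa$ that allows deleting the first bit and appending either bit. Its closed walks of length $k$ correspond bijectively to assignments of one column of the array.

Visit the $k$ windows in order. For each clause assigned to the current window, create a step $\tau$ with $G^j_{\tau0}=I$ and $G^j_{\tau1}=2^kP_j$. Here $P_j$ is the diagonal indicator that all the clause's literals in column $j$ are false. After these clauses, create a step with $G^j_{\tau0}=\Sigma$ and $G^j_{\tau1}=0$. There are $M=v^{O(1)}$ steps, and

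$$Z:=\operatorname{tr}\prod_{\tau=1}^M\Big(\bigotimes_jG^j_{\tau0}+\bigotimes_jG^j_{\tau1}\Big)=\sum_z(1+2^{kd})^{\#\{\text{clauses violated by }z\}}.$$

There are $2^{kd}$ assignments $z$, so the digits of $Z$ in base $1+2^{kd}$ determine the optimum.

*Step 2: two symmetric Kronecker products.* Label the edges of a cycle of odd length $L=2M+7$ by the template $1110110(*0)^M$. For $e\in\{0,1\}$, define a symmetric block matrix $A_{je}$ on this cycle as follows. The forward block on the $\tau$-th starred edge is $G^j_{\tau e}$. On any other edge it is $I$ if the label is $e$, and zero otherwise. Backward blocks are transposes.

For a binary word $u$ of length $L$, expand $\operatorname{tr}(A_{ju_1}\cdots A_{ju_L})$ over closed walks on the cycle. Since $L$ is odd, each such walk goes once around. There are $2L$ walks, and a walk contributes only if $u$ matches the template along it.

Each word matches at most one walk. Indeed, a matching cyclic word has exactly one maximal run $111$ and one maximal run $11$, and these determine the rotation and direction. The same walk is therefore used in every coordinate. Invariance of the trace under cyclic rotation and transposition gives

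$$\operatorname{tr}C(0)^L=2LZ,\qquad C(s):=\bigotimes_j(A_{j0}+sI)+\bigotimes_j(A_{j1}+sI).$$

The function $\operatorname{tr}C(s)^L$ is a polynomial of degree at most $dL$. It suffices to compute it at the first $dL+1$ integers $s>2^{k+1}$.

*Step 3: recovery from log-determinants.* The row sums of $A_{je}$ are at most $2^{k+1}$. Hence $B_{je}=A_{je}+sI$ satisfies $0\prec B_{je}\prec2sI$. For $0\le\rho\le1/2$, use the positive definite kernel matrices and task covariance

$$\begin{pmatrix}4sI&B_{j0}&B_{j1}\\B_{j0}&B_{j0}&0\\B_{j1}&0&B_{j1}\end{pmatrix},\qquad R=\begin{pmatrix}1&\rho&\rho\\\rho&1&0\\\rho&0&1\end{pmatrix}.$$

With $x=\rho^2/(4s)^d$, a Schur complement gives

$$\log|\widetilde K|_{\rho=0}-\log|\widetilde K|_\rho=-\log|I-xC(s)|=\sum_{i\ge1}\frac{t_ix^i}{i}.$$

Here $t_i=\operatorname{tr}C(s)^i$ is an integer with $|t_i|\le N\beta^i$, where $\beta=2(2s)^d$.

Take $\rho$ to be the largest negative power of two with $xN\beta^{L+1}\le1/8$. Compute both logarithms within $x^L/(16L)$. If $i\le L$ and $t_1,\dots,t_{i-1}$ are known, subtract their terms and multiply by $i/x^i$. Later terms contribute at most $1/4$, and the numerical error is at most $1/8$. Rounding recovers $t_i$, and ultimately $t_L$.

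All numbers need $v^{O(1)}$ bits. Finally, $m=L2^\kappa$, so $N=3m^d=2^{(1-1/h)v}v^{O(1)}$. Since $d\ge2$, each input can be written in time $Nv^{O(1)}$. ∎

## 5. Conclusions and Future Work

We have identified the nesting patterns of grids for which the approach of [20] remains fast, for generic nodes and comparable numbers of nodes per side. The width is at most $2T$ under Condition 3.1, and for the SE kernel it has order $N$ otherwise. A third unrelated grid, or noise on two distinct grids, already restores the order of dense factorization.

The width bounds concern exact ranks in fixed dimension, and their constants deteriorate quickly with $d$. They do not restrict approximate or iterative methods, or transforms that depend on the task covariance or noise variances. Their exceptional sets may also contain useful designs. In particular, we have not determined the width of three shifts of one equally spaced grid, which combines both restrictions in Theorem 4.5. It also remains open whether the logarithm in that theorem can be removed.
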